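# Settling Down or Hitting a Target: Finite Discounted Markov Decision Processes with Piecewise Analytic Utility Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a finite Markov decision process, an expected utility of the total discounted reward is maximized under several expected utility constraints. For semicontinuous, piecewise analytic utilities, every feasible problem has an optimal policy with the following property. Almost surely, either a stationary rule is adopted after finitely many steps, or the total reward equals one of finitely many targets exactly. Within this class, we characterize the utilities for which the second alternative is never needed. We then take one constraint, analytic utilities without a common critical point, and a separation condition on the discounted sums. In this case the second derivative of the Lagrangian dual function has no singular continuous part, and its density is an explicitly weighted probability of never becoming stationary.

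**Keywords**—Markov decision processes, Utility constraints, Ultimately stationary policy, Lagrange multiplier, Devil's staircase.

## 1. INTRODUCTION AND PROBLEM FORMULATION

Utility constraints appear when parties with different attitudes to risk share the reward of one Markov decision process (MDP). Kadota, Kurano and Yasuda [1] proved a saddle-point theorem for this problem. They described its optimal policies by action sets which depend on the time and on the reward accumulated so far. Does this dependence ever end? If it does not, what is the policy doing?

In this paper, we answer both questions for finite MDPs and piecewise analytic utilities. A suitable optimal policy becomes stationary at a finite random time, except on paths where it steers the total reward exactly onto one of finitely many targets (Theorem 2.2). No exception is needed if all parties prefer more reward to less. For one analytic constraint, under further assumptions, the probability of the exception is expressed through the curvature of the dual function (Theorem 3.1).

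Optimal policies that are stationary after a deterministic time are known for linear utilities with constraints [2]. They are also known for one exponential utility without constraints, by the work of Jaquette [3,4], whose proof was recently completed by Bäuerle, Pitera and Stettner [5]. For general utilities or nonlinear constraints, the results we know either keep the accumulated reward in the state forever [1,6,7] or use stationary tails as approximations [8,9]. Example 2.1 shows that a deterministic time can already fail for two exponential utilities.

Several of our tools are borrowed. Lemma 2.1 adapts the moment comparison and policy improvement of [3–5]. The reduction to lexicographic problems and finite mixtures follows [10]. Guaranteed reward levels were used for a single threshold in [11], and end components are taken from [12]. The problem of meeting a discounted target exactly is studied in [13]. Theorem 3.1 is analogous in form to the regularity theorem of [14] for conservation laws.

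We now fix the model $(S,\{A(i)\}_{i\in S},q,r)$, with transition probabilities $q_{ij}(a)$, rewards $r(i,a,j)$ and discount factor $0<\beta<1$.

**ASSUMPTION 1.** *The state space $S$ and the action sets $A(i)$ are finite.*

Let $M>0$ bound $|r|$, and let $q_*$ be the smallest positive transition probability. We call $j$ a *successor* of $(i,a)$ if $q_{ij}(a)>0$. Random rewards with finitely many values are included by duplicating states.

The state, action and history at time $t$ are $X_t$, $\Delta_t$ and $H_t=(X_0,\Delta_0,\dots,X_t)$. The set $\Pi$ consists of all randomized history-dependent policies, and $\nu$ is the initial distribution. A *rule* is a map $f$ with $f(i)\in A(i)$, and is identified with the stationary policy that uses it. Put
$$\mathcal B_t:=\sum_{n<t}\beta^n r(X_n,\Delta_n,X_{n+1}),\qquad \mathcal B:=\lim_t\mathcal B_t,\qquad R:=\frac M{1-\beta},\qquad I:=[-R,R].$$
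Then $\mathcal B\in\mathcal B_t+\beta^tI\subset I$.

A function on $\mathbf R$ is *piecewise analytic* if every compact interval can be cut at finitely many points so that, on each remaining open interval, it agrees with a function analytic near the closure of that interval.

**ASSUMPTION 2.** *The functions $g,-h_1,\dots,-h_k$ are upper semicontinuous and piecewise analytic.*

Both assumptions are in force throughout, except in Example 2.2. The problem of [1] is as follows.

**Problem A:** *maximize $E^\nu_\pi g(\mathcal B)$ subject to $E^\nu_\pi h_l(\mathcal B)\le\alpha_l$, $1\le l\le k$.*

Assumption 2 covers exponential utilities and moment constraints. It also covers the maximization of $P(\mathcal B\ge x_0)$ subject to $P(\mathcal B<x_1)\le\alpha$. We write
$$\mathbf g:=(g,-h_1,\dots,-h_k),\qquad g_\lambda:=g+\sum_l\lambda_l(\alpha_l-h_l)\quad(\lambda\ge0).$$
A *multiplier* is the component $\lambda^*$ of a saddle-point of the Lagrangian $E^\nu_\pi g_\lambda(\mathcal B)$.

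The *settling time* $\tau$ of a deterministic policy is the first $t$ such that, from the history $H_t$ on, the policy uses a single rule whatever happens. The rule may depend on $H_t$, and $\tau=\infty$ if there is no such $t$. A *mixed policy* draws one of finitely many deterministic policies at time zero, and its settling time is that of the policy drawn.

A point $z$ is a *peak* if, for some $\delta>0$, the point mass at $z$ is the only probability measure $F$ on $[z-\delta,z+\delta]$ with $\int\mathbf g\,dF\ge\mathbf g(z)$ componentwise. Thus some party objects to every small gamble around $z$. A strict local maximizer of any $g_\lambda$ is a peak.

The following facts will be needed.

**LEMMA 1.1.** (See [1, Lemma 2.1 and Theorem 2.2].) *The set $\Phi(\nu)$ of laws of $\mathcal B$ under policies in $\Pi$ is convex and weakly compact. A saddle-point exists if some policy satisfies all constraints strictly.*

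Section 2 proves the settling theorem and gives examples of its limits. Section 3 proves the curvature formula and applies both results to the exponential case.

## 2. SETTLING THEOREM FOR UTILITY-CONSTRAINED MDPS

Ties in the Lagrangian must be broken in a way that respects the constraints. We therefore begin with an unconstrained problem for a vector utility $u=(u_1,\dots,u_d)$ with piecewise analytic components.

Let $\succeq$ be the lexicographic order on $\mathbf R^d$. Taking the components in turn shows that, for an integrable random vector $Y$,
$$Y\succeq0\ \text{a.s.}\quad\Longrightarrow\quad EY\succeq0,\ \text{ with equality only if }Y=0\text{ a.s.}\tag{2.1}$$
The same holds for convergent series. Put
$$J_\pi(s,\varepsilon,i):=E^i_\pi u(s+\varepsilon\mathcal B).$$
A rule $f$ *solves* $(s,\varepsilon,i)$ if $J_f(s,\varepsilon,i)\succeq J_\pi(s,\varepsilon,i)$ for all $\pi\in\Pi$.

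**LEMMA 2.1.** *There is a finite set $N$ with the following property. For each $z\in I\setminus N$, there are an open interval $U\ni z$ and a rule which solves every $(s,\varepsilon,i)$ with $\varepsilon>0$ and $s+\varepsilon I\subset U$.*

PROOF. Let $(a,f)$ denote the policy that takes action $a$ and then follows $f$. The laws of $\mathcal B$ under these policies, from all initial states, form a finite family $\mathcal F$. Distinct $F,F'\in\mathcal F$ have compact support, so their moments first differ at some order $n=n(F,F')\ge1$.

Cut $[-R-1,R+1]$ into pieces on which $u$ is analytic. Let $N$ consist of the cut points and the zeros of all $u_l^{(n(F,F'))}$ on the pieces where they do not vanish identically. This set is finite.

Fix $z\in I\setminus N$. If $u_l^{(n)}$ vanishes near $z$, then $\int u_l(s+\varepsilon x)\,d(F-F')=0$ for $s$ near $z$ and small $\varepsilon$. Otherwise $u_l^{(n)}(z)\ne0$, and the integral equals
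$$\varepsilon^n\Big(\frac{u_l^{(n)}(s)}{n!}\int x^n\,d(F-F')+O(\varepsilon)\Big).$$
Hence, for a small enough $U$, the ordering of the vectors $\int u(s+\varepsilon x)\,dF$, $F\in\mathcal F$, is the same for all $(s,\varepsilon)$ with $s+\varepsilon I\subset U$. In particular, the lexicographic sign of
$$G_f(s,\varepsilon,i,a):=J_{(a,f)}(s,\varepsilon,i)-J_f(s,\varepsilon,i)$$
depends there only on $(f,i,a)$. Telescoping, and using the continuity of $u$ on $U$, gives
$$J_\pi(s,\varepsilon,i)-J_f(s,\varepsilon,i)=\sum_{t\ge0}E^i_\pi\, G_f(s+\varepsilon\mathcal B_t,\varepsilon\beta^t,X_t,\Delta_t).\tag{2.2}$$
All arguments on the right remain in the same region.

Choose $f$ to maximize $\sum_iJ_f(s,\varepsilon,i)$ lexicographically at one point of this region. Suppose that $G_f(\cdot,\cdot,i,a)\succ0$ for some $(i,a)$. By (2.2), changing $f(i)$ to $a$ would improve $J_f$ weakly at all states and strictly at $i$, contrary to the choice of $f$. Thus $G_f\preceq0$, and (2.2) proves the lemma. ∎

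It remains to understand paths whose total reward lies in $N$. Such paths may have positive probability, since the controller can aim at these points.

Let $v$ be the unique solution of the contraction equation
$$v(i)=\max_{a\in A(i)}\ \min_{j:\,q_{ij}(a)>0}\{r(i,a,j)+\beta v(j)\},$$
and let $f_0$ be a maximizing rule. Then $|v|\le R$. The *guaranteed level* $Y_t:=\mathcal B_t+\beta^tv(X_t)$ satisfies $|Y_t-\mathcal B|\le2R\beta^t$ and
$$Y_{t+1}-Y_t=\beta^tw(X_t,\Delta_t,X_{t+1}),\qquad w(i,a,j):=r(i,a,j)+\beta v(j)-v(i).\tag{2.3}$$
Following $f_0$ from time $t$ ensures $\mathcal B\ge Y_t$. On the other hand, every pair $(i,a)$ has a successor with $w\le0$.

Call $(i,a)$ *neutral* if $w(i,a,j)=0$ for all its successors. A *neutral path* uses neutral pairs and transitions of positive probability. An *end component* is a nonempty set of pairs whose states contain all successors of these pairs and communicate through them.

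**LEMMA 2.2.** *For each end component of neutral pairs, there is $c>0$ such that the following holds for every $n\ge0$. Suppose a neutral path of length $n$ leads from a state $j$ of the component to a state $i$. Then, starting at $j$ and using only neutral pairs, with the option of giving up at any time, one can reach $i$ at time exactly $n$ with probability at least $c$.*

PROOF. Choosing uniformly among the actions of the component gives a finite irreducible chain. Let $\kappa$ be a sufficiently large multiple of its period. Its return probabilities at times $0,\kappa,2\kappa,\dots$ are then at least some $c_1>0$.

A path of length at least $\kappa|S|$ visits the same state at two multiples of $\kappa$. Deleting such segments shortens the given path to a length $n'<\kappa|S|$ with $n'\equiv n\pmod\kappa$. Run the chain for $n-n'$ steps. If it is then at $j$, attempt the shortened path, and give up at any failure. We may take $c=c_1q_*^{\kappa|S|}$. ∎

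Let $T$ be the first $t$ at which some rule solves $(\mathcal B_t,\beta^t,X_t)$. A policy is *$u$-optimal* if it maximizes $E^\nu_\pi u(\mathcal B)$ lexicographically.

**THEOREM 2.1.** *Let $\sigma$ be a deterministic $u$-optimal policy. Almost surely on $\{T=\infty\}$, the total reward $\mathcal B$ is a strict local maximizer of $u$ in the lexicographic order.*

PROOF. Put $V_t:=E_\sigma[u(\mathcal B)\mid H_t]$. The continuation of $\sigma$ cannot be improved at a history of positive probability, so
$$V_t\succeq J_\pi(\mathcal B_t,\beta^t,X_t)\qquad\text{for all }\pi\in\Pi.\tag{2.4}$$
Lemma 2.1 gives $T<\infty$ when $\mathcal B\notin N$. Fix $z\in N$ which is not a strict local maximizer, and subtract a constant so that $u(z)=0$. It suffices to show that $\Omega_z:=\{\mathcal B=z,\ T=\infty\}$ is null.

On each side of $z$, either $u(z\pm x)=0$ for all small $x>0$, or its first nonzero component, of index $l_\pm$, is asymptotic to $c_\pm x^{m_\pm}$ with $c_\pm\neq0$ and $m_\pm\ge0$. Call the side flat, positive or negative accordingly. The sides are not both negative. If necessary, replace $r$, $u(x)$, $z$ by $-r$, $u(-x)$, $-z$, and define $v$ for the reflected model. We may then assume one of two cases.

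- (A) The right side is positive. If the left side is also positive, then $(l_+,m_+)$ is lexicographically at most $(l_-,m_-)$.
- (B) The right side is flat, and the left side is not positive.

In case (A), comparison of leading terms gives, for each $0<\eta\le2R$, a constant $K>0$ such that, for all small $\varepsilon$,
$$u(z+\varepsilon x)\preceq K\,u(z+\varepsilon x')\qquad(|x|\le2R,\ \ \eta\le x'\le2R).\tag{2.5}$$

We now argue along almost every path of $\Omega_z$. All totals that remain possible after $H_t$ lie within $2R\beta^t$ of $z$. By Lévy's zero-one law,
$$p_t:=P_\sigma(\mathcal B\ne z\mid H_t)\longrightarrow0.$$
Put $y_t:=(Y_t-z)/\beta^t$ and $W_t:=J_{f_0}(\mathcal B_t,\beta^t,X_t)$. Since $T=\infty$, we have $V_t\succ W_t$. Hence, for large $t$,
$$y_t\ge0\quad\Longrightarrow\quad V_t\succ W_t\succeq0.\tag{2.6}$$

*Step 1: $\liminf y_t\ge0$.* Given $\eta>0$, choose $n$ with $2R\beta^n<\eta$. With conditional probability at least $q_*^n$, the guaranteed level does not increase during the next $n$ steps. If $y_t\le-\eta$, this forces $\mathcal B<z$, so that $p_t\ge q_*^n$. This is impossible for large $t$.

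*Step 2: $\limsup y_t\le0$.* In case (B), $V_t\preceq0$ for large $t$, so (2.6) gives $y_t<0$ for all large $t$. In case (A), suppose $y_t\ge\eta$ with $t$ large. Take $\varepsilon=\beta^t$ in (2.5). Average over $x'$ under $f_0$, and then over $x\ne0$ under $\sigma$. This yields $V_t\preceq p_tKW_t$, which contradicts (2.6) once $p_tK\le1$.

*Step 3: $Y_t=z$ for all large $t$.* By (2.3), $\beta y_{t+1}-y_t$ is a value of $w$. It tends to zero, and $w$ takes finitely many values, so it is eventually zero. Thus $Y_t$ is eventually constant and equals its limit $z$. In case (B), this contradicts $y_t<0$. In case (A), (2.6) now gives $V_t\succ0$ for all large $t$.

*Step 4: the contradiction in case (A).* By the conditional Borel–Cantelli lemma, a pair used infinitely often is followed by each of its successors infinitely often. The pairs used infinitely often therefore form an end component, and Step 3 shows that they are neutral. Let $c$ be its constant from Lemma 2.2.

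Let $\zeta_t$ be the first time $n\ge t$ at which $(X_n,\Delta_n)$ is not neutral. It is a stopping time because $\sigma$ is deterministic. On our path, $\zeta_{t_0}=\infty$ for some $t_0$. Lévy's law gives, for $t\ge t_0$,
$$p'_t:=P_\sigma(\zeta_t<\infty\mid H_t)\le P_\sigma(\zeta_{t_0}<\infty\mid H_t)\longrightarrow0.$$
Fix $t$ so large that $X_t$ is in the end component, $Y_t=z$, $V_t\succ0$, $p'_t<c$, and $u\succeq0$ on $[z,z+2R\beta^t]$. Given $H_t$, the event $\zeta_t=\infty$ implies $\mathcal B=z$. Therefore
$$V_t=\sum_{H'}P_\sigma(H'\mid H_t)\,V(H'),\tag{2.7}$$
where $H'$ ranges over the histories of positive probability that extend $H_t$ and end at time $\zeta_t$, and $V(H')$ is the conditional expected utility there.

Let $H'$ end at time $t'$ in state $i$. Its accumulated reward is $z-\beta^{t'}v(i)$, and comparison with $f_0$ gives $V(H')\succeq0$. Starting from $H_t$, use Lemma 2.2 to try to reach $i$ at time $t'$. On success, the accumulated reward is again $z-\beta^{t'}v(i)$, and we continue as $\sigma$ does after $H'$. On giving up, the guaranteed level is still $z$, and we follow $f_0$, which yields utility $\succeq0$.

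By (2.4), $V_t\succeq cV(H')$ for every $H'$. Substitution in (2.7) gives $p'_tV_t\succeq cV_t$. This contradicts $V_t\succ0$ and $p'_t<c$. ∎

Call a deterministic $u$-optimal policy *prompt* if $\tau\le T$. Any deterministic $u$-optimal policy becomes prompt if it switches at time $T$ to a solving rule. By (2.4), this leaves its expected utility unchanged. We can now prove the main theorem.

**THEOREM 2.2.** *Suppose that Problem A is feasible. Then there are an optimal policy, mixing at most $k+1$ deterministic policies, and a finite set $Z$ of peaks such that*
$$P(\tau<\infty\ \text{ or }\ \mathcal B\in Z)=1.$$
*If $\lambda^*$ is a multiplier, they can be chosen so that every point of $Z$ is a local maximizer of $g_{\lambda^*}$.*

PROOF. Let $\mathcal K:=\{E^\nu_\pi\mathbf g(\mathcal B):\pi\in\Pi\}$ and $\mathcal C:=\mathcal K-\mathbf R_+^{k+1}$. By Lemma 1.1 and upper semicontinuity, Problem A has a solution and $\mathcal C$ is closed and convex. Since $\mathcal K$ is bounded, $\mathcal C$ contains no line and has recession cone $-\mathbf R_+^{k+1}$.

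A closed convex set containing no line is generated by its extreme points and extreme directions [15, Theorem 18.5]. So the vector of an optimal policy is dominated componentwise by a convex combination of finitely many extreme points of $\mathcal C$. These points belong to $\mathcal K$. Optimizing their weights is a linear program with $k$ inequalities and one equation, besides nonnegativity. A basic optimal solution has at most $k+1$ positive weights.

Let $y$ be one of the points with positive weight. Choose a linear functional $\ell_0\ne0$ maximized over $\mathcal C$ at $y$. The point $y$ is still extreme in the intersection of $\mathcal C$ with this supporting hyperplane, so the construction can be repeated inside the hyperplane. After $k+1$ steps we have an invertible map $\ell=(\ell_0,\dots,\ell_k)$ with
$$\ell(y')\prec\ell(y)\qquad\text{for all }y'\in\mathcal C\setminus\{y\}.$$
Taking $y'=y-x$ shows that $x\ge0$ implies $\ell(x)\succeq0$. If $\lambda^*$ is a multiplier, every solution of Problem A is $g_{\lambda^*}$-optimal. In that case $y$ maximizes the functional $(1,\lambda^*)$, and we take this as $\ell_0$.

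Put $u:=\ell\circ\mathbf g$. Take a policy attaining $y$ and fix in advance the uniform random numbers that drive its choices. This represents $y$ as an average of vectors of deterministic policies, and by (2.1) almost all of them equal $y$. Hence a prompt $u$-optimal policy attains $y$. By Theorem 2.1, it settles almost surely unless $\mathcal B$ is a strict local maximizer of $u$.

There are finitely many such maximizers in $I$. Indeed, an analytic piece on which $u$ is constant contains none, and on any other piece they are critical points of the first nonconstant component. Each such maximizer $z$ is a local maximizer of $\ell_0\circ\mathbf g$. It is also a peak: a law $F$ carried by a small neighbourhood of $z$, other than the point mass, has $\int u\,dF\prec u(z)$, which excludes $\int\mathbf g\,dF\ge\mathbf g(z)$.

Mixing the prompt policies, and collecting their finite sets of maximizers, completes the proof. ∎

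**COROLLARY 2.1.** *Fix $\beta$ and utilities satisfying Assumption 2. The following are equivalent.*

(i) *There is no peak.*

(ii) *For every finite MDP, every $\nu$ and every feasible $\alpha$, some optimal mixed policy has $\tau<\infty$ almost surely.*

*Both hold if $g,-h_1,\dots,-h_k$ are nondecreasing.*

PROOF. Theorem 2.2 shows that (i) implies (ii). In the nondecreasing case, point masses to the right of $z$ show that $z$ is not a peak.

Conversely, let $z$ be a peak and take an integer $m\ge1/\beta$. The sums $\sum_t\beta^ta_t$ with $a_t\in\{0,\dots,m\}$ fill $[0,m/(1-\beta)]$, because this interval is covered by its images under $x\mapsto a+\beta x$. Choose a point $x_0$ in it which is not the sum of any of the countably many eventually periodic sequences.

Take one state, actions $0,\dots,m$, and rewards $(1-\beta)(z-\eta x_0)+\eta a$ with small $\eta>0$. Then
$$\mathcal B=z+\eta\Big(\sum_t\beta^t\Delta_t-x_0\Big).$$
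Set $\alpha_l=h_l(z)$. The sure total $z$ is attainable and feasible. Since $z$ is a peak, every optimal policy has $\mathcal B=z$ almost surely. Its action sequence is therefore almost surely not eventually periodic. ∎

In particular, the threshold probability problem of Section 1, when feasible, has an optimal policy that settles almost surely. The next two examples show that $\tau$ need not be bounded and that smoothness cannot replace analyticity.

**EXAMPLE 2.1.** Let $\beta=1/2$, $g(x)=e^x$ and $h_1(x)=e^{-x}$. At each step the process pays $0$, pays $1$, or moves without reward to a decision state, each with probability $1/3$. In the decision state one accepts or declines a fair gamble of $\pm1$, and all later rewards are zero. Accepting at time $t$ with accumulated reward $s$ changes the expected value of $g_\lambda$ by
$$(\cosh\beta^t-1)(e^s-\lambda e^{-s}).\tag{2.8}$$

Take $\lambda=e^{2z}$ with $z\in(0,2)$ not dyadic, and let $\alpha_1$ be the value of $Eh_1(\mathcal B)$ under a $g_\lambda$-optimal policy. Every solution of Problem A is then $g_\lambda$-optimal, so it accepts exactly when $s>z$. With probability $3^{-t}$, the first $t$ steps pay the binary digits of $z$, and both decisions remain possible. Thus $P(\tau>t)\ge3^{-t}$ for every optimal mixed policy.

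**EXAMPLE 2.2.** Let $\beta=1/10$, impose no constraint, and let action $a\in\{1,2\}$ pay $\pm a$ with equal probabilities. The total reward determines the reward sequence continuously. Let $(a_t)$ alternate between $1$ and $2$. Choose smooth compactly supported functions $\phi_t$, equal to $1$ on the totals with $\Delta_t=a_t$ and to $0$ on the other totals.

If $\varepsilon_t>0$ are small and decrease fast enough, $g(x):=x+\sum_t\varepsilon_t\phi_t(x)$ is infinitely differentiable with $g'>0$, so it has no peak. But $Eg(\mathcal B)=\sum_t\varepsilon_tP(\Delta_t=a_t)$, so every optimal policy alternates forever.

## 3. CURVATURE OF THE DUAL FUNCTION

This section relates the probability of never settling to the Lagrangian. Let $k=1$ and $h=h_1$. The dual function
$$D(\lambda):=\max_{\pi\in\Pi}E^\nu_\pi g_\lambda(\mathcal B)$$
is convex, so $D''$ is a nonnegative measure. We write $D''(\lambda)$ for the density of its absolutely continuous part.

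Let $\Sigma_t$ be the set of sums $\sum_{n<t}\beta^nr_n$ in which each $r_n$ is a value of $r$. We use a form of the weak separation condition of [16].

**SEPARATION CONDITION.** *There is $C_0$ such that, for every $t$, each interval of length $\beta^t$ contains at most $C_0$ points of $\Sigma_t$.*

For rational rewards, this holds when $1/\beta$ is an integer. It also holds when $1/\beta$ is a Pisot number, since the nonzero values at a Pisot number of polynomials with bounded integer coefficients are bounded away from zero [17]. For arbitrary fixed rewards, it holds for all sufficiently small $\beta$.

**THEOREM 3.1.** *Assume the separation condition. Let $g,h$ be analytic on $\mathbf R$, and suppose that $g',h'$ have no common zero. Then $D''$ has no singular continuous part on $(0,\infty)$. Moreover, for almost every $\lambda>0$, every prompt $g_\lambda$-optimal policy $\sigma$ satisfies*
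$$D''(\lambda)=E^\nu_\sigma\left[\frac{h'(\mathcal B)^2}{|g_\lambda''(\mathcal B)|}\,;\ \tau=\infty\right].\tag{3.1}$$

The proof needs two lemmas.

**LEMMA 3.1.** *If $F,G$ are convex on an open interval, the nonatomic parts of $F''$ and $G''$ agree on $\{F=G\}$.*

PROOF. The function $\psi=F'-G'$ is locally of bounded variation. At all but countably many points of $\{F=G\}$, it is continuous and equal to zero. Such points lie on the boundary of no set $\{\psi>y\}$ with $y\ne0$. The coarea formula for functions of bounded variation shows that they carry no variation of $\psi$. ∎

Put $u_\lambda:=g-\lambda h$. A *node* is a triple $\xi=(t,s,i)$ with $s\in\Sigma_t$. Its children are $\xi(a,j):=(t+1,s+\beta^tr(i,a,j),j)$. The convex functions $D_\xi(\lambda):=\max_\pi E^i_\pi u_\lambda(s+\beta^t\mathcal B)$ satisfy
$$D_\xi=\max_a\sum_jq_{ij}(a)D_{\xi(a,j)},\qquad D(\lambda)=\lambda\alpha+\sum_i\nu(i)D_{(0,0,i)}(\lambda).\tag{3.2}$$

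Let $\mu_\xi$ be the nonatomic part of $D_\xi''$. By Lemma 3.1,
$$\mu_\xi=\sum_jq_{ij}(a)\mu_{\xi(a,j)}\quad\text{on the set of }\lambda\text{ where }a\text{ attains the maximum.}\tag{3.3}$$
Select the first maximizing action at each node and iterate (3.3). The coefficient of each descendant is the probability of reaching it, and so is at most one. Hence, for every later time $t$,
$$\mu_\xi\le\sum_{\xi'}\mu_{\xi'},\tag{3.4}$$
where the sum is over the *distinct* descendants of $\xi$ at time $t$.

Only finitely many $\lambda$ admit a point $x\in I$ with $u_\lambda'(x)=u_\lambda''(x)=0$. Indeed, at such a point $h'(x)\ne0$, $\lambda=g'(x)/h'(x)$, and $g''h'-g'h''$ vanishes. Either this analytic function has finitely many zeros in $I$, or $g'/h'$ is constant. It suffices to prove Theorem 3.1 on a compact interval $\Lambda\subset(0,\infty)$ avoiding these values. Below, $C$ denotes constants independent of the node.

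**LEMMA 3.2.** *For each node $\xi=(t,s,i)$, the measure $\mu_\xi$ has a density $\rho_\xi\le C$ on $\Lambda$. This density vanishes at almost every $\lambda$ for which $u_\lambda'$ has no zero in $s+\beta^tI$.*

PROOF. Put $\varepsilon=\beta^t$. Where $D_\xi$ is differentiable, any optimal $\pi$ gives
$$D_\xi'(\lambda)=-E^i_\pi h(s+\varepsilon\mathcal B)=-h(s)-\varepsilon h'(s)E^i_\pi\mathcal B+O(\varepsilon^2).\tag{3.5}$$

We claim that, for a large constant $K$, the inequality $u_\lambda'(s)>K\varepsilon$ forces every optimal $\pi$ to maximize $E^i_\pi\mathcal B$. Let $C_2$ bound $|u_\lambda''|$ on $\Lambda\times I$. Let $\gamma$ be the smallest positive loss of an action in the Bellman equation for the expected reward. (If there is none, the claim is trivial.)

Suppose that an action with positive loss is used with positive probability at some history, where the current discount is $\varepsilon'\le\varepsilon$. By Taylor's formula, switching there to a rule that maximizes the expected reward gains at least
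$$(K-C_2R)\,\varepsilon\varepsilon'\gamma-C_2R^2\varepsilon'^2.$$
This is positive for large $K$, which proves the claim. Likewise, $u_\lambda'(s)<-K\varepsilon$ forces every optimal $\pi$ to minimize the expected reward.

Take a short open interval $\Lambda'\subset\Lambda$. Call a node *critical* if $|u_\lambda'(s)|\le K\beta^t$ for some $\lambda\in\Lambda'$. The mass $\mu_\xi(\Lambda')$ is at most the oscillation of $D_\xi'$ on $\Lambda'$. By (3.5) and the claim, it is at most $C\beta^t$ for a critical node and at most $C\beta^{2t}$ for any other node.

By compactness, $|u_\lambda'|+|u_\lambda''|\ge2c_0>0$ on $\Lambda\times I$. Divide $I$ into finitely many intervals on which each $u_\lambda''$ oscillates by less than $c_0/2$. For $\delta<c_0$, the set $\{|u_\lambda'|\le\delta\}$ meets each of them in an interval of length at most $4\delta/c_0$.

At a fixed $\lambda_0\in\Lambda'$, a critical node has $|u_{\lambda_0}'(s)|\le C(|\Lambda'|+\beta^t)$. For large $t$, the separation condition therefore allows at most $C(1+|\Lambda'|\beta^{-t})$ critical nodes at time $t$, and at most $C\beta^{-t}$ nodes altogether. Their total mass on $\Lambda'$ is at most $C(|\Lambda'|+\beta^t)$. Letting $t\to\infty$ in (3.4) gives $\mu_\xi(\Lambda')\le C|\Lambda'|$ for every node $\xi$.

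Finally, suppose that $u_\lambda'$ has no zero in the range of $\xi$. For a small $\Lambda'\ni\lambda$, no sufficiently late descendant of $\xi$ is critical. The same estimate then gives $\mu_\xi(\Lambda')=0$. ∎

PROOF OF THEOREM 3.1. The first assertion follows from Lemma 3.2 and (3.2).

Let $\Gamma_i$ be the compact, possibly empty, set of totals that can be obtained with certainty from state $i$. Put
$$\Gamma_i^\eta:=\{x:0<\operatorname{dist}(x,\Gamma_i)<\eta\},\qquad N_{t,\eta}:=\bigcup_{s\in\Sigma_t,\ i\in S}(s+\beta^t\Gamma_i^\eta).$$
The Lebesgue measure of $N_{t,\eta}$ is at most $C\sum_i|\Gamma_i^\eta|$, which tends to zero with $\eta$, uniformly in $t$. By Fatou's lemma,
$$\mathcal N_1:=\bigcap_{\eta>0}\liminf_{t\to\infty}N_{t,\eta}$$
is null. Let $\mathcal N_2$ be the countable set of atoms of the laws of $s+\beta^t\mathcal B$, taken over all nodes and rules.

There are countably many nodes. Hence almost every $\lambda\in\Lambda$ has all the following properties.

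(a) For every node, the conclusions of Lemma 3.2 hold at $\lambda$, and the densities satisfy (3.3) for every maximizing action.

(b) No zero of $u_\lambda'$ belongs to $\mathcal N_1\cup\mathcal N_2$.

(c) If $u_\lambda'(z)=0>u_\lambda''(z)$ and $D_\xi(\lambda)=u_\lambda(z)$, then $\rho_\xi(\lambda)=h'(z)^2/|u_\lambda''(z)|$.

Property (b) holds because $g'/h'$ maps null subsets of $\{h'\ne0\}$ to null sets. For (c), the pairs $(\lambda,z)$ concerned lie on countably many analytic graphs $z(\lambda)$, with $z'=h'(z)/u_\lambda''(z)$. The function $u_\lambda(z(\lambda))$ has second derivative $h'(z)^2/|u_\lambda''(z)|$, and Lemma 3.1 applies.

Fix such a $\lambda$ and a prompt optimal policy $\sigma$, and write $\xi_t:=(t,\mathcal B_t,X_t)$. By (a), $\rho_{\xi_t}(\lambda)$ is a bounded martingale with mean $D''(\lambda)$. We identify its limit.

On $\{\tau<\infty\}$, we have $u_\lambda'(\mathcal B)\ne0$ almost surely, since $u_\lambda'$ has finitely many zeros in $I$ and none lies in $\mathcal N_2$. By (a), the martingale is eventually zero there.

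On $\{\tau=\infty\}$, Theorem 2.1 shows that $\mathcal B$ is one of the finitely many points $z$ with $u_\lambda'(z)=0>u_\lambda''(z)$. Put $x_t:=(z-\mathcal B_t)/\beta^t$. By Lévy's law, $P_\sigma(\mathcal B=z\mid H_t)\to1$. Along any subsequence with $X_t=i$ and $x_t\to x$, the conditional laws of $(\mathcal B-\mathcal B_t)/\beta^t$ converge to the point mass at $x$. Compactness of $\Phi(i)$ gives $x\in\Gamma_i$. Thus $\operatorname{dist}(x_t,\Gamma_{X_t})\to0$.

Since $z\notin\mathcal N_1$, it follows that $x_t\in\Gamma_{X_t}$ for infinitely many $t$. For large such $t$, the total $z$ can be obtained with certainty and maximizes $u_\lambda$ on $\mathcal B_t+\beta^tI$. So $D_{\xi_t}(\lambda)=u_\lambda(z)$, and (c) shows that the limit of the martingale is $h'(z)^2/|u_\lambda''(z)|$. Taking expectations proves (3.1). ∎

Let $\operatorname{val}(\alpha)$ be the optimal value of Problem A, and put $\alpha_0:=\min_\pi E^\nu_\pi h(\mathcal B)$.

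**COROLLARY 3.1.** *Under the assumptions of Theorem 3.1, the thresholds $\alpha>\alpha_0$ near which $\operatorname{val}$ is not affine have Lebesgue measure $\int_0^\infty D''(\lambda)\,d\lambda$. If there is no peak, the multiplier is therefore locally constant at almost every $\alpha>\alpha_0$.*

PROOF. Put $D_0(\lambda):=D(\lambda)-\lambda\alpha$, which does not depend on $\alpha$. By Lemma 1.1, $\operatorname{val}(\alpha)=\min_{\lambda\ge0}\{D_0(\lambda)+\lambda\alpha\}$ for $\alpha>\alpha_0$. This function is affine near $\alpha$ exactly when $-\alpha<D_0'(0+)$ or $-\alpha$ lies in an open interval jumped over by $D_0'$. Since $D_0'(\infty)=-\alpha_0$, the remaining thresholds have measure equal to the nonatomic mass of $D''$. Without a peak, prompt policies settle almost surely by Theorem 2.1, and (3.1) vanishes. ∎

In Example 2.1, (2.8) shows that $D''$ has an atom at $e^{2s}$ for every dyadic $s\in(0,2)$. Over this range, the multiplier is a devil's staircase in $\alpha$ whose steps have full measure.

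We finish with the exponential case of [1]:
$$g(x)=\operatorname{sign}(\theta_1)e^{\theta_1x},\qquad h(x)=\operatorname{sign}(\theta_2)e^{\theta_2x},\qquad\theta_1\theta_2\ne0.$$

If $\theta_1\ge\theta_2$, then $g$ is a convex function of $h$. A two-point law around $z$ with $\int h\,dF=h(z)$ has $\int g\,dF\ge g(z)$, so there is no peak. Every feasible problem then has an optimal policy that settles almost surely.

If $\theta_1<\theta_2$, then $g_\lambda$ has, for $\lambda>0$, the single local maximizer
$$z_\lambda=\frac1{\theta_2-\theta_1}\log\frac{|\theta_1|}{\lambda|\theta_2|}.$$
It is a peak, so in some MDPs no optimal policy ever settles. When there is a multiplier $\lambda^*>0$, some optimal policy almost surely either settles or earns exactly $z_{\lambda^*}$. Under the separation condition, (3.1) gives, for almost every $\lambda$ and every prompt $g_\lambda$-optimal policy,
$$P(\tau=\infty)=\frac{\lambda(\theta_2-\theta_1)}{|\theta_2|}\,e^{-\theta_2z_\lambda}\,D''(\lambda).$$
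For the moment problem $g(x)=x$, $h(x)=x^2$, the corresponding formula is $P(\tau=\infty)=2\lambda^3D''(\lambda)$.

The results of Section 2 hold for every discount factor and all real rewards. We do not know whether the separation condition can be removed from Theorem 3.1.

## REFERENCES

1. Y. Kadota, M. Kurano and M. Yasuda, Discounted Markov decision processes with utility constraints, *Comput. Math. Appl.* **51**, 279–284, (2006).
2. E.A. Feinberg and A. Shwartz, Constrained discounted dynamic programming, *Math. Oper. Res.* **21**, 922–945, (1996).
3. S.C. Jaquette, Markov decision processes with a new optimality criterion: Discrete time, *Ann. Statist.* **1**, 496–505, (1973).
4. S.C. Jaquette, A utility criterion for Markov decision processes, *Management Sci.* **23**, 43–49, (1976).
5. N. Bäuerle, M. Pitera and Ł. Stettner, Policy stability and ultimate stationarity in discounted risk-sensitive stochastic control, arXiv:2601.06998, (2026).
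6. N. Bäuerle and U. Rieder, More risk-sensitive Markov decision processes, *Math. Oper. Res.* **39**, 105–120, (2014).
7. M. Moghimi and B. Ávila Pires, Utility-constrained policy optimization, arXiv:2606.14029, (2026).
8. U. Kumar M, S.P. Bhat, V. Kavitha and N. Hemachandra, Approximate solutions to constrained risk-sensitive Markov decision processes, arXiv:2209.14963, (2022).
9. M. Moghimi, A. Coache and H. Ku, Decoupling time and risk: Risk-sensitive reinforcement learning with general discounting, arXiv:2602.04131, (2026).
10. J.C.A. Main and M. Randour, Mixing any cocktail with limited ingredients: On the structure of payoff sets in multi-objective MDPs and its impact on randomised strategies, arXiv:2502.18296, (2025).
11. T. Brázdil, T. Chen, V. Forejt, P. Novotný and A. Simaitis, Solvency Markov decision processes with interest, In *Proceedings of FSTTCS 2013*, pp. 487–499, (2013).
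12. L. de Alfaro, *Formal Verification of Probabilistic Systems*, Ph.D. Thesis, Stanford University, (1997).
13. U. Boker, T.A. Henzinger and J. Otop, The target discounted-sum problem, In *Proceedings of LICS 2015*, pp. 750–761, (2015).
14. L. Ambrosio and C. De Lellis, A note on admissible solutions of 1D scalar conservation laws and 2D Hamilton–Jacobi equations, *J. Hyperbolic Differ. Equ.* **1**, 813–826, (2004).
15. R.T. Rockafellar, *Convex Analysis*, Princeton University Press, (1970).
16. K.-S. Lau and S.-M. Ngai, Multifractal measures and a weak separation condition, *Adv. Math.* **141**, 45–96, (1999).
17. A.M. Garsia, Arithmetic properties of Bernoulli convolutions, *Trans. Amer. Math. Soc.* **102**, 409–432, (1962).
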